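# Unreachable targets in the finite element approximation of Dirichlet boundary control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unconstrained Dirichlet boundary control of the Laplacian with energy cost $\lambda\le 1$ on a convex polygon, discretized by linear elements on quasi-uniform meshes. The exact solution ignores the part of the target that is orthogonal to all harmonic functions, but the discrete solution does not. For targets in $H^1$ we bound the $L_2$ error by $h^2(\lambda+h^2)^{-3/4}$. As $\lambda+h^2\to0$, this order is attained on some sequence of meshes if and only if the target differs from its harmonic part on the boundary. If, in addition, the harmonic part is nonzero and in $H^2$, the best worst-case rate for approximating it is $h^{8/7}$, reached for $\lambda\simeq h^{8/7}$, both up to logarithms. The coupling $\lambda=h^2$ then guarantees only $h^{1/2}$, and the control error need not tend to zero.

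## 1 Introduction

Let $\Omega\subset\mathbb R^2$ be a convex polygon with boundary $\Gamma$. Given a target $u_d$ and a cost parameter $\lambda>0$, we look for a control $g$ that minimizes
$$\tfrac12\|u-u_d\|_{L_2(\Omega)}^2+\tfrac\lambda2\|u\|_{H^1(\Omega)}^2,\tag{1a}$$
where the state $u$ solves
$$-\Delta u=0\ \text{ in }\Omega,\qquad u=g\ \text{ on }\Gamma.\tag{1b}$$
Energy costs of this kind were analyzed by Of, Phan and Steinbach [14] and by Chowdhury, Gudi and Nandakumaran [4], with the $H^1$ seminorm. Karkulik [9] treats (1) by a mixed method, which amounts to minimizing (1a) over the discrete harmonic functions. For fixed $\lambda$, these works give order $h^2$ in $L_2(\Omega)$. Winkler [17] obtains order $h^{3/2}$ for the control in $H^{1/2}(\Gamma)$, again for fixed $\lambda$, if the target is Hölder continuous and all angles are below $120^\circ$.

Only harmonic functions can be reached by a control. The exact solution is therefore unchanged if we add to $u_d$ a function orthogonal to all of them. The third experiment in the arXiv version of [9] uses such a function as the target, so that $u=0$, and the computed error is attributed to quadrature. However, discrete harmonic functions are not harmonic, and a spurious state can appear even with exact integration. We ask how large this spurious state is, and how small $\lambda$ can be taken before it dominates.

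The closest work on small $\lambda$ is that of Langer, Löscher, Steinbach and Yang [11]. For harmonic targets in $H^2(\Omega)$ they obtain order $h^2$ with $\lambda=h^2$, where $\lambda$ is adjusted by a logarithm if there are corners. For general targets, their Lemmas 5 and 6 bound the consistency error by $h\lambda^{-1/2}\|u-u_d\|_{L_2(\Omega)}$, which does not tend to zero under this coupling. At $\lambda=0$ the discrete system is the lowest-order Ciarlet–Raviart method for the clamped plate. There, order $h^{1/2}$ up to a logarithm goes back to Scholz [15], cf. also [2], and higher orders have been obtained by changing the discrete space [1].

The aim of this paper is to determine the error in the whole range $0\le\lambda\le1$. We show that at frequency $k$ the discrete problem sees the unreachable part of the target with amplitude at most $h^2k^{3/2}$. If this part has nonzero trace, then flipping diagonals in a square grid yields a single mesh on which that amplitude occurs at all frequency scales. The cost term damps frequency $k$ by $(1+\lambda k^2)^{-1}$. This produces the error $h^2(\lambda+h^2)^{-3/4}$, and balancing it against a regularization error of size $\lambda$ gives the exponent $8/7$.

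The lower bounds describe the worst case among quasi-uniform meshes, and particular meshes may do better. Control constraints are not treated.

## 2 Problem statement and main results

### 2.1 Notation

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L_2(\Omega)$, $\langle\cdot,\cdot\rangle_\Gamma$ and $\|\cdot\|_\Gamma$ for those of $L_2(\Gamma)$, and $\|\cdot\|_m$ for the norm of $H^m(\Omega)$. The trace operator is $\gamma$, and
$$a(v,w):=(v,w)+(\nabla v,\nabla w).$$
The harmonic functions in $H^1(\Omega)$ form the space $\widetilde H^1(\Omega)$.

The meshes $\mathcal T_h$ are conforming, shape regular and quasi-uniform triangulations with maximal diameter $h\le1$. Let $\mathcal S^1(\mathcal T_h)$ be the space of continuous piecewise affine functions and $\mathcal S^1_0(\mathcal T_h):=\mathcal S^1(\mathcal T_h)\cap H^1_0(\Omega)$. The discrete harmonic functions are
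$$\widetilde{\mathcal S}^1(\mathcal T_h):=\{v_h\in\mathcal S^1(\mathcal T_h)\mid(\nabla v_h,\nabla\psi_h)=0\text{ for all }\psi_h\in\mathcal S^1_0(\mathcal T_h)\}.$$
Throughout, we assume and abbreviate
$$u_d\in H^1(\Omega),\qquad 0\le\lambda\le1,\qquad \delta:=(\lambda+h^2)^{1/2}.$$
Constants hidden in $\lesssim$ and $\simeq$ never depend on $h$ or $\lambda$. They depend on $\Omega$ and the mesh regularity, and may depend on $u_d$ where no norm of the data is displayed.

### 2.2 The continuous problem and the splitting of the target

Let $\phi\in H^2_0(\Omega)$ solve $(\Delta\phi,\Delta\psi)=-(u_d,\Delta\psi)$ for all $\psi\in H^2_0(\Omega)$, and put
$$r:=-\Delta\phi,\qquad u_0:=u_d-r.$$
Then $u_0$ is harmonic, and $r$ is orthogonal to every harmonic function in $L_2(\Omega)$. This splitting is classical, cf. [11, Lemma 3]. We call $u_0$ the *harmonic part* and $r$ the *unreachable part* of the target.

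On a convex polygon, the clamped plate problem with load in $H^{-1}(\Omega)$ has its solution in $H^3(\Omega)$, cf. [3]. Hence
$$\|\phi\|_3+\|r\|_1+\|u_0\|_1\lesssim\|u_d\|_1.\tag{2}$$
The optimal state is the solution $u\in\widetilde H^1(\Omega)$ of
$$(u,v)+\lambda a(u,v)=(u_d,v)=(u_0,v)\quad\text{for all }v\in\widetilde H^1(\Omega),\tag{3}$$
and $g=\gamma u$. For $\lambda=0$ we have $u=u_0$.

### 2.3 The finite element error

The method of [9] is equivalent to finding $u_h\in\widetilde{\mathcal S}^1(\mathcal T_h)$ with
$$(u_h,v_h)+\lambda a(u_h,v_h)=(u_d,v_h)\quad\text{for all }v_h\in\widetilde{\mathcal S}^1(\mathcal T_h),\tag{4}$$
and setting $g_h=\gamma u_h$. We write $u_h=u_h^0+z_h$, where $u_h^0$ and $z_h$ solve (4) with the targets $u_0$ and $r$. Thus $z_h$ is the spurious state. Its size will be described by
$$\mu_0:=\frac{h^2}{\delta^{3/2}},\qquad \mu_{1/2}:=\frac{h^2}{\delta^2}\Big(\log\frac{2\delta}h\Big)^{1/2},\qquad \mu_1:=\frac{h^{3/2}}{\delta^2}.$$

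**Theorem 1.** *The spurious state satisfies*
$$\|z_h\|\lesssim\mu_0\|u_d\|_1,\qquad\|z_h\|_\Gamma\lesssim\mu_{1/2}\|u_d\|_1,\qquad\|z_h\|_1\lesssim\mu_1\|u_d\|_1,\tag{5}$$
*and the remaining error satisfies*
$$\|u-u_h^0\|+h^{1/2}\|u-u_h^0\|_\Gamma+h\|u-u_h^0\|_1\lesssim h^2\delta^{-1}\|u_d\|_1.\tag{6}$$
*In particular,*
$$\|u-u_h\|\lesssim\frac{h^2}{(\lambda+h^2)^{3/4}}\,\|u_d\|_1.$$

The next theorem identifies the targets for which this is sharp.

**Theorem 2.** *(i) If $\gamma r\ne0$, there is a quasi-uniform sequence of meshes with $h\to0$, depending only on $\Omega$ and $r$, such that for all $\lambda\in[0,1]$*
$$\|z_h\|\simeq\mu_0,\qquad\|z_h\|_\Gamma\simeq\mu_{1/2},\qquad\|z_h\|_1\simeq\mu_1.$$
*On these meshes, $\|u-u_h\|\simeq h^2(\lambda+h^2)^{-3/4}$ whenever $\delta$ is small enough.*

*(ii) If $\gamma r=0$, then $\|u-u_h\|=o(\mu_0)$ as $\delta\to0$, on every quasi-uniform family of meshes.*

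The functions $(1+\lambda)u$ and $(1+\lambda)u_h$ solve the corresponding problems with the seminorm as cost and with parameter $\lambda/(1+\lambda)$. Both theorems therefore apply to that version as well.

### 2.4 The choice of the cost parameter

Suppose now that $\lambda$ may be chosen, and that we want to approximate $u_0$, the reachable state closest to the target.

**Theorem 3.** *Assume $u_0\in H^2(\Omega)$.*

*(i) On every quasi-uniform family of meshes,*
$$\|u_0-u_h\|\lesssim\lambda(1+|\log\lambda|)+h^2(\lambda+h^2)^{-3/4}.$$
*The choice $\lambda=h^{8/7}|\log h|^{-4/7}$ gives the error $\mathcal O(h^{8/7}|\log h|^{3/7})$. All logarithms can be omitted if $u_0$ is in the range of the operator $K$ from Section 3.1, for instance if $u_0$ is constant.*

*(ii) If $u_0\neq0$ and $\gamma r\ne0$, then on the meshes of Theorem 2(i), for small $h$ and all $\lambda\in[0,1]$,*
$$\|u_0-u_h\|\gtrsim\lambda+h^2(\lambda+h^2)^{-3/4}\gtrsim h^{8/7}.$$

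For general $u_0\in H^2(\Omega)$, a factor $|\log h|^{3/7}$ thus remains between the two rates. For the controls we obtain exact thresholds, with no assumption beyond $u_d\in H^1(\Omega)$.

**Corollary 4.** *Let $\lambda=\lambda(h)\in[0,1]$ and $h\to0$. Then $g-g_h\to0$ in $L_2(\Gamma)$ if $\lambda/h^2\to\infty$, and in $H^{1/2}(\Gamma)$ if $\lambda/h^{3/2}\to\infty$. If $\gamma r\neq0$, each condition is also necessary on the meshes of Theorem 2(i).*

## 3 Analysis of the continuous problem

### 3.1 Regularity and regularization error

For $q\in L_2(\Omega)$, define $Kq\in\widetilde H^1(\Omega)$ by
$$a(Kq,v)=(q,v)\quad\text{for all }v\in\widetilde H^1(\Omega).$$
The following regularity result is essentially contained in [9].

**Lemma 5.** *Let $w=Kq$, and let $\varphi\in H^1_0(\Omega)$ solve $-\Delta\varphi=q-w$. Then $\|w\|_2+\|\varphi\|_2\lesssim\|q\|$ and*
$$a(w,v)+(\nabla\varphi,\nabla v)=(q,v)\quad\text{for all }v\in H^1(\Omega).\tag{7}$$

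*Proof.* By the definitions, (7) holds for $v\in H^1_0(\Omega)$ and for $v\in\widetilde H^1(\Omega)$, hence for all $v$. It says that $w+\varphi$ solves the homogeneous Neumann problem with right-hand side $q-w$. Since $\|w\|_1\le\|q\|$, the claim follows from the $H^2$ regularity of the Dirichlet and Neumann problems on convex domains [7, Section 3.2]. ∎

**Lemma 6.** *We have $\|u\|_1\le\|u_0\|_1$ and $\|u-u_0\|\le\lambda^{1/2}\|u_0\|_1$. If $u_0=Kq$, then $\|u-u_0\|\le\lambda\|q\|$. If $u_0\in H^2(\Omega)$, then*
$$\|u-u_0\|\lesssim\lambda(1+|\log\lambda|)\|u_0\|_2.$$

*Proof.* Let $\lambda>0$. Testing (3) with $u-u_0$ gives
$$\|u-u_0\|^2+\lambda\|u\|_1^2=\lambda a(u,u_0),$$
which proves the first two bounds. The same identity can be written as
$$\|u-u_0\|^2+\lambda\|u-u_0\|_1^2=\lambda a(u_0,u_0-u),$$
which proves the third. For the seminorm problem on a convex polygon, the last bound is [11, Lemma 2]. It carries over by the rescaling noted after Theorem 2. ∎

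### 3.2 Oscillating harmonic functions

Fix a side of $\Omega$, and choose coordinates in which this side lies on $\{y=0\}$ and $\Omega\subset\{y>0\}$. With $\zeta=x+\mathrm iy$ and $k\ge1$, put
$$\Theta(\zeta):=\prod_{c\text{ corner of }\Omega}(\zeta-c)^2,\qquad V_k:=\operatorname{Re}\big(\Theta(\zeta)e^{\mathrm ik\zeta}\big).$$

**Lemma 7.** *We have $\|V_k\|\lesssim k^{-1/2}$, and $V_k=Kq_k$ for some $q_k$ with $\|q_k\|\lesssim k^{3/2}$. Moreover,*
$$|\langle\partial_nw,V_k\rangle_\Gamma|\lesssim k^{-1/2}\|w\|_2\quad\text{for all }w\in H^2(\Omega).\tag{8}$$

*Proof.* Let $\varrho$ be the distance to the set of corners. Then
$$|V_k|\lesssim e^{-ky},\qquad|\nabla V_k|\lesssim k\varrho\, e^{-ky},\qquad|D^2V_k|\lesssim k^2e^{-ky},$$
and $\|e^{-ky}\|\lesssim k^{-1/2}$.

For each side, take an affine function that vanishes there and is positive in $\Omega$. Let $p$ be the product of these functions. The polynomial $p^2+|\nabla p|^2$ is positive on $\overline\Omega$ except at the corners, where $p$ has nondegenerate critical points with value zero. It is therefore comparable to $\varrho^2$, and the field
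$$\xi:=\frac{p\nabla p}{p^2+|\nabla p|^2}$$
satisfies $|D^j\xi|\lesssim\varrho^{1-j}$ for $j\le2$. On the open sides, $\xi=0$ and $\partial_n\xi=n$.

It follows that $\psi:=\xi\cdot\nabla V_k$ belongs to $W^{2,\infty}(\Omega)\cap H^1_0(\Omega)$ and that $\partial_n\psi=\partial_nV_k$. Since $V_k$ is harmonic,
$$|\Delta\psi|=|\Delta\xi\cdot\nabla V_k+2\nabla\xi:D^2V_k|\lesssim k^2e^{-ky}.$$
For $v\in\widetilde H^1(\Omega)$, Green's formula gives
$$(\nabla V_k,\nabla v)=(\nabla(V_k-\psi),\nabla v)=(\Delta\psi,v).$$
So we may take $q_k=V_k+\Delta\psi$.

On every side other than the fixed one, the $L_2$ norm of $V_k$ is $\mathcal O(k^{-1/2})$. On the fixed side $E$ we have $|\int_EGe^{\mathrm ikx}dx|\lesssim k^{-s}\|G\|_{H^s(E)}$ for $s=0$ and, integrating by parts, for $s=1$. By interpolation this holds for $s=1/2$. Taking $G=\Theta\,\partial_nw$ proves (8). ∎

## 4 Analysis of the discrete problem

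Let $P_h$ be the $L_2(\Omega)$ projection onto $\widetilde{\mathcal S}^1(\mathcal T_h)$. Define the operator $A_h$ on this space by $(A_hv_h,w_h)=a(v_h,w_h)$, and put $K_h:=A_h^{-1}P_h$. Then
$$u_h=(I+\lambda A_h)^{-1}P_hu_d.$$
We have $\|A_h^{1/2}v_h\|=\|v_h\|_1$. By the inverse inequality, the spectrum of $A_h$ lies in $[1,Ch^{-2}]$, so that
$$h^2\|A_hv_h\|\lesssim h\|v_h\|_1\lesssim\|v_h\|.\tag{9}$$

We use the nodal interpolant $I_h$, the Scott–Zhang operator $J_h$ from [16], and the Ritz projection $R_h$ onto $\mathcal S^1_0(\mathcal T_h)$. We also use the Neumann projection $N_h$ onto $\mathcal S^1(\mathcal T_h)$. It preserves the mean value and satisfies $(\nabla(v-N_hv),\nabla w_h)=0$ for all $w_h\in\mathcal S^1(\mathcal T_h)$. It maps $\widetilde H^1(\Omega)$ into $\widetilde{\mathcal S}^1(\mathcal T_h)$, and
$$\|v-N_hv\|+h\|v-N_hv\|_1\lesssim h^m\|v\|_m,\qquad m=1,2.\tag{10}$$

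### 4.1 Discrete harmonic functions

The first lemma is the fixed-parameter estimate of [9]. We include a proof to display its dependence on the data.

**Lemma 8.** *For $q\in L_2(\Omega)$,*
$$\|(K-K_h)q\|+h\|(K-K_h)q\|_1\lesssim h^2\|q\|.$$

*Proof.* Take $w,\varphi$ from Lemma 5, and put $e=w-K_hq$ and $\eta=\varphi-R_h\varphi$. By (7),
$$a(e,v_h)=-(\nabla\eta,\nabla v_h)\quad\text{for all }v_h\in\widetilde{\mathcal S}^1(\mathcal T_h).$$
The choice $v_h=N_hw-K_hq$ gives $\|e\|_1\lesssim h\|q\|$.

Let primes denote the same objects for a second datum $q'$. Since $(\nabla R_h\varphi',\nabla e)=0$ and $(\nabla\eta,\nabla w')=0$, equation (7) for $q'$ yields
$$(q',e)=a(e',e)+(\nabla\eta,\nabla e')+(\nabla\eta',\nabla e)\lesssim h^2\|q\|\|q'\|.\qquad∎$$

**Lemma 9.** *For $v_h\in\widetilde{\mathcal S}^1(\mathcal T_h)$,*
$$\|v_h\|_{H^{1/2}(\Gamma)}\simeq\|v_h\|_1,\qquad\|v_h\|_\Gamma\simeq\|A_h^{1/4}v_h\|.$$

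*Proof.* Let $\mathcal Ev_h$ be the harmonic extension of $\gamma v_h$. The first equivalence follows from the trace theorem and $\|\nabla v_h\|\le\|\nabla J_h\mathcal Ev_h\|$.

For the second we use that, on a Lipschitz domain, $\|v\|_{H^{1/2}(\Omega)}\simeq\|v\|_\Gamma$ for all $v\in\widetilde H^1(\Omega)$, cf. [8, Section 5]. The function $v_h-\mathcal Ev_h\in H^1_0(\Omega)$ has Ritz projection zero, so
$$\|v_h-\mathcal Ev_h\|\lesssim h\|v_h\|_1\lesssim\|v_h\|.$$
Thus $\mathcal E$ is uniformly bounded on $\widetilde{\mathcal S}^1(\mathcal T_h)$ in both $\|\cdot\|$ and $\|\cdot\|_1$. Interpolation gives
$$\|v_h\|_\Gamma\simeq\|\mathcal Ev_h\|_{H^{1/2}(\Omega)}\lesssim\|A_h^{1/4}v_h\|.$$

Conversely, let $w_0$ denote the harmonic part of a function $w$. The map $w\mapsto P_hw_0$ is bounded in $L_2(\Omega)$. It is also uniformly bounded in $H^1(\Omega)$, by (2), (9), (10) and the identity $P_hw_0=N_hw_0+P_h(w_0-N_hw_0)$. Interpolating and taking $w=\mathcal Ev_h$, we get $\|A_h^{1/4}P_h\mathcal Ev_h\|\lesssim\|v_h\|_\Gamma$. Finally, the first equivalence and the inverse inequality on $\Gamma$ give
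$$\|A_h^{1/4}P_h(v_h-\mathcal Ev_h)\|\lesssim h^{1/2}\|v_h\|_1\lesssim\|v_h\|_\Gamma.\qquad∎$$

### 4.2 The consistency error

Let $\Omega_t:=\{x\in\Omega\mid\operatorname{dist}(x,\Gamma)<t\}$. We recall the strip inequality
$$\|w\|_{L_2(\Omega_t)}\lesssim t^{1/2}\|w\|_1\quad\text{for }t>0.\tag{11}$$

**Lemma 10.** *For $\psi\in H^3(\Omega)\cap H^1_0(\Omega)$ and $t>0$,*
$$\|\nabla(\psi-R_h\psi)\|_{L_2(\Omega_t)}\lesssim h\,t^{1/2}\|\psi\|_3.$$

*Proof.* Let $M$ be the Hardy–Littlewood maximal operator. We need two facts about it.

- On convex polygons with quasi-uniform meshes, $|\nabla R_hw|\lesssim M(\nabla w)$ almost everywhere, for $w\in H^1_0(\Omega)$ extended by zero. This is due to Diening, Rolfes and Salgado [5, Theorem 3.1].
- The operator $M$ is bounded in $H^1(\mathbb R^2)$. This is due to Kinnunen [10].

Extend $\psi$ boundedly to $H^3(\mathbb R^2)$ and let $F:=|D^2\psi|\in H^1(\mathbb R^2)$. Let $T$ be an element with patch $\omega_T$, and let $m_T$ be the mean of $\nabla\psi$ on $T$. For almost every $x\in T$, the potential estimate [6, Lemma 7.16] gives
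$$|\nabla\psi(x)-m_T|\lesssim\int_T\frac{F(x')}{|x-x'|}\,dx'\lesssim h\,MF(x).$$
The local $L_1$ error estimate for $J_h$ gives
$$|m_T-\nabla J_h\psi(x)|\lesssim h^{-1}\|F\|_{L_1(\omega_T)}\lesssim h\,MF(x).$$
Hence $|\nabla(\psi-J_h\psi)|\lesssim h\,MF$ in $\Omega$. As $\psi-R_h\psi=(I-R_h)(\psi-J_h\psi)$, the first fact yields $|\nabla(\psi-R_h\psi)|\lesssim h\,MMF$. Now apply (11) to $MMF$ and use the second fact twice. ∎

The next lemma is the source of all our upper bounds for $z_h$. Its proof uses Scholz's reduction to the boundary elements [15]. It also sorts the elements by their distance from $\Gamma$, as is common in estimates for boundary fluxes, cf. [12, 17].

**Lemma 11.** *For $\psi\in H^3(\Omega)\cap H^2_0(\Omega)$ and $v_h\in\widetilde{\mathcal S}^1(\mathcal T_h)$,*
$$|(\Delta\psi,v_h)|\lesssim h^2\,\|\psi\|_3\,\|v_h\|_1^{1/2}\,\|A_hv_h\|^{1/2}.$$

*Proof.* Assume $\|\psi\|_3=1$. Put $X=\|A_hv_h\|$ and $Y=\|v_h\|_1$, so that $hX\lesssim Y$ by (9). Let $v:=KA_hv_h$. Since $v_h=K_hA_hv_h$, Lemmas 5 and 8 give
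$$\|v\|_2\lesssim X,\qquad\|v-v_h\|\lesssim h^2X,\qquad\|v\|_1\lesssim Y.\tag{12}$$
Let $\eta=\psi-R_h\psi$ and $e_h=v_h-I_hv$. Because $v_h$ is discrete harmonic and $v$ is harmonic,
$$-(\Delta\psi,v_h)=(\nabla\eta,\nabla v_h)=(\nabla\eta,\nabla e_h)+(\nabla\eta,\nabla(I_hv-v)).$$

By Galerkin orthogonality, the first term does not change if we set the interior nodal values of $e_h$ to zero. The resulting function vanishes outside $\Omega_{2h}$, and its gradient has norm $\lesssim h^{-1}\|e_h\|\lesssim hX$. Lemma 10 therefore bounds the first term by
$$h^{5/2}X\lesssim h^2(XY)^{1/2}.$$

For the second term let $t_i=2^ih$. Let $U_0$ be the union of the elements at distance less than $h$ from $\Gamma$. For $i\ge1$, let $U_i$ be the union of those whose distance lies in $[t_{i-1},t_i)$. Then $U_i\subset\Omega_{2t_i}$ and
$$\|D^2v\|_{L_2(U_i)}\lesssim\min\{X,Y/t_i\}.$$
For $i\geq1$ this follows from (12) and Caccioppoli's inequality for the harmonic field $\nabla v$. For $i=0$ it follows from $hX\lesssim Y$. By Lemma 10 and the interpolation error estimate, the second term is bounded by a constant times
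$$h^2\sum_{i\ge0}t_i^{1/2}\min\{X,Y/t_i\}\lesssim h^2(XY)^{1/2}.$$
Here we used that the sum is geometric on both sides of $t_i=Y/X$. ∎

For $j\ge0$, let $\Pi_j$ be the $L_2(\Omega)$ projection onto the span of the eigenfunctions of $A_h$ with eigenvalues in $[4^j,4^{j+1})$. Define
$$\beta_j:=h^{-2}\,2^{-3j/2}\,\|\Pi_jr\|.$$
Lemma 11 with $\psi=\phi$ and $v_h=\Pi_jr$ shows that
$$\beta_j\lesssim\|\phi\|_3.\tag{13}$$

*Proof of Theorem 1.* We have $z_h=(I+\lambda A_h)^{-1}P_hr$. If $\Pi_j\ne0$, then $2^j\lesssim1/h$ and so $1+\lambda4^j\simeq1+\delta^24^j$. For $s\in\{0,\frac12,1\}$ it follows that
$$\|A_h^{s/2}z_h\|^2\simeq h^4\sum_j\beta_j^2\,\omega_j,\qquad\omega_j:=\frac{2^{(3+2s)j}}{(1+\delta^24^j)^2}.\tag{14}$$
Up to constants, the weights $\omega_j$ grow geometrically until $2^j\simeq1/\delta$, and equal $\delta^{-4}2^{(2s-1)j}$ from there on. In all three cases this gives
$$h^4\sum_{1\le2^j\le1/h}\omega_j\simeq\mu_s^2.\tag{15}$$
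Since $\omega_{j+1}\simeq\omega_j$, a bounded number of further terms does not affect (15). Now (13), (2) and Lemma 9 prove (5).

For (6), suppose first that $\lambda\ge h^2$. By (3), $u=Kq$ with $q=(u_0-u)/\lambda$, and Lemma 6 gives $\|q\|\le\lambda^{-1/2}\|u_0\|_1$. From $A_hK_hq=P_hq$ we obtain
$$(I+\lambda A_h)(u_h^0-K_hq)=P_h(K-K_h)q.$$
The inverse of $I+\lambda A_h$ has norm at most one. Hence Lemma 8 and (9) yield
$$\|u-u_h^0\|+h\|u-u_h^0\|_1\lesssim h^2\lambda^{-1/2}\|u_0\|_1.$$

If $\lambda<h^2$, we use instead
$$(I+\lambda A_h)(u_h^0-N_hu_0)=P_h(u_0-N_hu_0)-\lambda A_hN_hu_0.$$
By (9) and (10), the right-hand side has norm $\lesssim h\|u_0\|_1$. Together with Lemma 6 this gives
$$\|u-u_h^0\|+h\|u-u_h^0\|_1\lesssim h\|u_0\|_1.$$
In both cases, the boundary term in (6) follows from $\|w\|_\Gamma^2\lesssim\|w\|\|w\|_1$. ∎

### 4.3 Meshes that attain the bound

**Lemma 12.** *Suppose $\gamma r\ne0$. There are a side of $\Omega$, defining the functions $V_k$, and a quasi-uniform sequence of meshes with $h\to0$, with the following property. For each mesh and each $\kappa\in[1/2,1/h]$ there are $k\ge1$ with $k\simeq\kappa$ and $v_h\in\widetilde{\mathcal S}^1(\mathcal T_h)$ such that*
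$$\|v_h\|+k^{-2}\|A_hv_h\|\lesssim k^{-1/2},\qquad\|V_k-v_h\|_\Gamma\lesssim(hk)^{3/2},\tag{16}$$
*and*
$$|(r,v_h)|\gtrsim h^2k.\tag{17}$$

*Proof.* **Step 1: flipping diagonals.** Choose a side, coordinates as in Section 3.2, and a small square $D=(0,L)^2\subset\Omega$ such that $\overline D\cap\Gamma=[0,L]\times\{0\}$ contains no corner and $r(\cdot,0)\ne0$ in $L_2(0,L)$. Split $D$ into two triangles, triangulate the polygon $\Omega\setminus\overline D$ without new vertices, and refine uniformly. In the resulting mesh $\mathcal T_h^0$, the square $D$ consists of square cells $Q$ of side $\tau=2^{-n}L\simeq h$, each cut by a diagonal.

We consider all meshes obtained by choosing these diagonals freely. They have common regularity constants. Write $\sigma_Q=1$ for the diagonal of positive slope and $\sigma_Q=-1$ for the other, and identify finite element functions with their nodal vectors.

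For either diagonal, $\int_Q|\nabla v_h|^2$ is half the sum of the squared differences of $v_h$ along the four sides of $Q$. So the stiffness matrix, and with it the space of discrete harmonic vectors, does not depend on $\sigma$. Neither do the traces. On all these meshes, $\|v_h\|$ is comparable to $h$ times the Euclidean norm of the vector. Since
$$\|v_h\|\le\|A_hv_h\|=\sup_{w_h\in\widetilde{\mathcal S}^1(\mathcal T_h)}\frac{a(v_h,w_h)}{\|w_h\|},$$
the norm $\|A_hv_h\|$ also changes by at most a constant factor.

The load, however, does depend on $\sigma$. For an axis-parallel square $B$, let $[v]_B$ be the sum of the values of $v$ at the lower left and upper right vertices, minus the values at the other two. Changing $\sigma_Q$ from $-1$ to $1$ adds $[v_h]_Q\,b_Q$ to $v_h$ on $Q$, where $b_Q=\operatorname{dist}(\cdot,\partial Q)/\tau$. Therefore
$$(r,v_h)=c(v_h)+\sum_Q\sigma_Q\,m_Q\,[v_h]_Q,\qquad m_Q:=\frac12\int_Qr\,b_Q,\tag{18}$$
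with $c(v_h)$ independent of $\sigma$. Note that $\frac12\int_Qb_Q=\tau^2/12$.

**Step 2: the test vectors.** Let $t=2^{-m}L$ with $h\le t\le\min\{1,L/2\}$, and let $k=\pi/t$. Define $v_h:=K_hq_k$ on the mesh $\mathcal T_h^0$. Lemmas 7 and 8 and the multiplicative trace inequality give (16) on $\mathcal T_h^0$. By Step 1, (16) then holds for every $\sigma$.

Furthermore, $\|V_k\|_2\lesssim k^{3/2}$, and $\|I_hV_k-v_h\|\lesssim h^2k^{3/2}$ on $\mathcal T_h^0$. Together with $[V_k]_Q=\int_Q\partial_x\partial_yV_k$, this yields
$$\sum_{\text{nodes }z}|(V_k-v_h)(z)|^2+\sum_Q[v_h]_Q^2\lesssim h^2k^3.\tag{19}$$

**Step 3: one layer for one frequency.** Let $\Sigma_t=(0,L)\times(t,2t)$. We claim that there are $c_0>0$, $N\ge1$ and $t_0=2^{-m_0}L$ such that
$$\sum_{Q\subset\Sigma_t}|m_Q[v_h]_Q|\ge2c_0h^2k\qquad\text{if }Nh\le t\le t_0.\tag{20}$$

Divide $\Sigma_t$ into the blocks $B_\nu=(\nu t,(\nu+1)t)\times(t,2t)$. Let $r_\nu$ be the mean of $r(\cdot,0)$ over $(\nu t,(\nu+1)t)$. Then $\sum_\nu r_\nu^2\lesssim k$. A scaled Poincaré inequality on $(\nu t,(\nu+1)t)\times(0,2t)$ gives
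$$\sum_\nu\|r-r_\nu\|_{L_2(B_\nu)}^2\lesssim t^2.$$
For $Q\subset B_\nu$ we have $|m_Q-\tau^2r_\nu/12|\le\tau\|r-r_\nu\|_{L_2(Q)}$. Also, the brackets telescope: $\sum_{Q\subset B_\nu}[v_h]_Q=[v_h]_{B_\nu}$. Applying Cauchy–Schwarz and (19) twice, we find
$$\begin{aligned}\sum_{Q\subset\Sigma_t}|m_Q[v_h]_Q|&\ge\frac{\tau^2}{12}\sum_\nu|r_\nu|\,|[v_h]_{B_\nu}|-Ch^2k^{1/2}\\&\ge\frac{\tau^2}{12}\sum_\nu|r_\nu|\,|[V_k]_{B_\nu}|-Ch^3k^2-Ch^2k^{1/2}.\end{aligned}$$

At the vertices of $B_\nu$ the factor $e^{\mathrm ik\zeta}$ is real, and
$$[V_k]_{B_\nu}=2(-1)^\nu(e^{-\pi}-e^{-2\pi})\operatorname{Re}\Theta(\nu t)+\mathcal O(t).$$
Consequently, as $t\to0$,
$$t\sum_\nu|r_\nu|\,|[V_k]_{B_\nu}|\to2(e^{-\pi}-e^{-2\pi})\int_0^L|r(x,0)\operatorname{Re}\Theta(x)|\,dx.$$
The limit is positive, because $\operatorname{Re}\Theta(x)$ is a monic polynomial in $x$. For small $t$, the sum in (20) is thus at least $h^2k\,(c-Chk-Ck^{-1/2})$ with $c>0$. Taking $N$ large and $t_0$ small proves (20).

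Cells much closer to the boundary contribute little. Indeed, (11) and (19) give
$$\sum_{Q\subset(0,L)\times(0,s)}|m_Q[v_h]_Q|\lesssim\tau\|r\|_{L_2(\Omega_s)}\,hk^{3/2}\lesssim h^2k\,(sk)^{1/2}.\tag{21}$$
Fix a power of two $\Lambda\geq2$ so large that, for $s=2t/\Lambda$, this sum is at most $\frac12c_0h^2k$.

**Step 4: all frequencies on one mesh.** Discard the finitely many meshes with $Nh>t_0$. For $l\geq0$ with $t_l:=t_0\Lambda^{-l}\ge Nh$, let $k_l=\pi/t_l$, and let $v_h^l$ be the vector from Step 2. These vectors do not depend on $\sigma$.

Starting from $\mathcal T_h^0$, we treat the disjoint layers $\Sigma_{t_0},\Sigma_{t_1},\dots$ in this order. In $\Sigma_{t_l}$ we choose the $\sigma_Q$ so that all terms $\sigma_Qm_Q[v_h^l]_Q$ have a common sign. For this sign we take that of the sum of all other current terms in (18), including $c(v_h^l)$. By (20), at this stage
$$|(r,v_h^l)|\ge2c_0h^2k_l.$$
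Later steps change only cells below $y=2t_l/\Lambda$. By (21), they alter $(r,v_h^l)$ by at most $c_0h^2k_l$ in total.

Hence (17) holds on the final mesh for every $l$. The $k_l$ form a geometric sequence running from $\pi/t_0$ to a number comparable to $1/h$. So every $\kappa\in[1/2,1/h]$ is comparable to one of them. ∎

*Proof of Theorem 2.* (i) Take the meshes of Lemma 12, and apply the lemma with $\kappa=2^i\in[1,1/h]$. By (16), $\|\Pi_jv_h\|\lesssim k^{-1/2}\min\{1,k^24^{-j}\}$. Expanding (17) in the projections $\Pi_j$ gives
$$1\lesssim\sum_j\beta_j\,2^{-|j-i|/2}.$$
The $\beta_j$ are bounded by (13). So there is $J$, independent of $h$ and $i$, with
$$\max_{|j-i|\le J}\beta_j\gtrsim1\qquad\text{for }1\le2^i\le1/h.\tag{22}$$
Since $\omega_j\simeq\omega_i$ for $|j-i|\le J$, it follows that
$$\sum_j\beta_j^2\omega_j\gtrsim\sum_{1\le2^i\le1/h}\omega_i.$$
The three lower bounds now follow from (14), (15) and Lemma 9. The statement on $u-u_h$ follows because $\|u-u_h^0\|\lesssim\delta^{1/2}\mu_0$ by (6).

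(ii) Since $\nabla\phi$ vanishes on $\Gamma$, we have $D^2\phi=(\Delta\phi)\,n\otimes n$ on each side. Thus $\gamma r=0$ implies $\phi\in H^3_0(\Omega)$. Given $\varepsilon>0$, choose $\psi\in C_c^\infty(\Omega)$ with $\|\phi-\psi\|_3\le\varepsilon$, and open sets with $\operatorname{supp}\psi\subset U\Subset U'\Subset\Omega$.

For $v_h$ and $v$ as in the proof of Lemma 11,
$$-(\Delta\psi,v_h)=(\nabla(\psi-I_h\psi),\nabla(v_h-v)).$$
The difference $v-v_h$ is Galerkin orthogonal to $\mathcal S^1_0(\mathcal T_h)$. For small $h$, the interior estimate of Nitsche and Schatz [13] therefore gives
$$\|v-v_h\|_{H^1(U)}\le C_\varepsilon\big(h\|v\|_{H^2(U')}+\|v-v_h\|\big)\le C_\varepsilon h\|v_h\|_1.$$
In the last step we used (12) and the harmonicity of $v$. Hence $|(\Delta\psi,v_h)|\le C_\varepsilon h^2\|v_h\|_1$.

Applying Lemma 11 to $\phi-\psi$, we obtain $\beta_j\lesssim\varepsilon+C_\varepsilon2^{-j/2}$. Now (14) and (6) show that
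$$\|u-u_h\|\lesssim(\varepsilon+C_\varepsilon\delta^{1/2})\,\mu_0.$$
As $\varepsilon$ is arbitrary, the claim follows. ∎

### 4.4 The coupling of cost and mesh size

*Proof of Theorem 3.* Part (i) follows from Theorem 1 and Lemma 6.

For (ii), let $\varepsilon:=\|u_0-u_h\|$. Test (4) with $K_hu_0$. Since $(r,Ku_0)=0$,
$$\lambda(u_h,u_0)=(u_0-u_h,K_hu_0)+(r,(K_h-K)u_0).$$
The left-hand side is at least $\lambda\|u_0\|^2-\varepsilon\|u_0\|$. As $u_0\ne0$, Lemma 8 gives
$$\lambda\lesssim\varepsilon+h^2.\tag{23}$$

Next take $k$ and $v_h$ from Lemma 12 with $\kappa=1/\delta$, so that $\lambda k^2\lesssim1$ and $hk\lesssim1$. By (4),
$$(r,v_h)=(u_h-u_0,\,v_h+\lambda A_hv_h)+\lambda(u_0,A_hv_h).$$
By (16), the first term is $\mathcal O(\varepsilon k^{-1/2})$. For the second, the definition of $N_h$ and Green's formula give
$$(u_0,A_hv_h)=(u_0-N_hu_0,A_hv_h)+(N_hu_0,v_h)+\langle\partial_nu_0,V_k\rangle_\Gamma+\langle\partial_nu_0,v_h-V_k\rangle_\Gamma.$$
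By (10), (16) and (8), this is $\mathcal O(k^{-1/2}+(hk)^{3/2})$. We insert these bounds into (17) and multiply by $k^{1/2}$ to obtain
$$\mu_0\lesssim\varepsilon+\lambda+h^{3/2}.$$
With (23), this becomes $\lambda+\mu_0\lesssim\varepsilon+h^{3/2}$.

If $\lambda\le h^{8/7}$, then $\mu_0\gtrsim h^{2-6/7}=h^{8/7}$. So $\lambda+\mu_0\gtrsim h^{8/7}$ for every $\lambda$, and the term $h^{3/2}$ can be absorbed for small $h$. ∎

*Proof of Corollary 4.* By (6), $\|u-u_h^0\|_\Gamma\lesssim h^{1/2}\to0$. Moreover, $\mu_{1/2}\to0$ if and only if $\delta/h\to\infty$. Theorems 1 and 2 thus settle the case of $L_2(\Gamma)$.

If $\lambda/h^{3/2}\to\infty$, then $\|u-u_h\|_1\lesssim h/\delta+\mu_1\to0$. Otherwise $\delta^2\lesssim h^{3/2}$ along a subsequence. There $\mu_1\gtrsim1$ and $h/\delta\lesssim h^{1/4}\mu_1$. On the meshes of Theorem 2(i), Lemma 9 and (6) then give $\|g-g_h\|_{H^{1/2}(\Gamma)}\gtrsim1$ for small $h$ in this subsequence. ∎

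**Remark 13.** Extrapolation in $\lambda$ does not improve the uniform rate $8/7$. More generally, consider an approximation $F(A_h)P_hu_d$ of $u_0$. The real function $F$ may depend on $h$ but not on the target, and is bounded uniformly in $h$. This includes iterated Tikhonov regularization and spectral truncation.

On the meshes of Theorem 2(i), (13) and (22) provide $j$ with $2^j\simeq h^{-4/7}$ and $\beta_j\simeq1$. Put $w_h=\Pi_jr$ and $w=KA_hw_h$. Then $\|w_h\|\simeq h^{8/7}$, and Lemmas 5 and 8 give $\|w\|_2\lesssim1$ and $\|w-w_h\|\lesssim h^2$. Since $\Pi_j$ commutes with $F(A_h)$,
$$h^{8/7}\lesssim\|F(A_h)w_h\|+\|w_h-F(A_h)w_h\|\le\|F(A_h)P_hr\|+\|w-F(A_h)P_hw\|+Ch^2.$$
For small $h$, the error is therefore $\gtrsim h^{8/7}$ for one of the two targets $r$ and $w$. Their harmonic parts, $0$ and $w$, are bounded in $H^2(\Omega)$.

## 5 An example

Let $\Omega=(0,1)^2$ and
$$r=\Delta\big(\sin^2(\pi x)\sin^2(\pi y)\big).$$
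This is the target of the third experiment in [9]. It is orthogonal to all harmonic functions, and $r(x,0)=2\pi^2\sin^2(\pi x)$. Theorem 2(i) applies, so on its meshes the discrete solution is nonzero even with exact integration.

For the target $u_d=1+r$ we have $u_0=1$ and $u=u_h^0=1/(1+\lambda)$. Testing (4) with a constant shows that $z_h$ has mean zero. Hence
$$\|u_0-u_h\|^2=\frac{\lambda^2}{(1+\lambda)^2}+\|z_h\|^2.$$
On the meshes of Theorem 2(i), that theorem and Lemma 9 give the following exact orders.

| $\lambda$ | $u_0-u_h$ in $L_2(\Omega)$ | $g-g_h$ in $L_2(\Gamma)$ | $g-g_h$ in $H^{1/2}(\Gamma)$ |
|---|---|---|---|
| $h^2$ | $h^{1/2}$ | $1$ | $h^{-1/2}$ |
| $h^{3/2}$ | $h^{7/8}$ | $h^{1/2}\lvert\log h\rvert^{1/2}$ | $1$ |
| $h^{8/7}$ | $h^{8/7}$ | $h^{6/7}\lvert\log h\rvert^{1/2}$ | $h^{5/14}$ |
| $h$ | $h$ | $h\lvert\log h\rvert^{1/2}$ | $h^{1/2}$ |
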